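# The contact problem for N rigid balls with sliding Coulomb's friction: the critical friction angle is π/N for equal masses

Claude

*Autonomous unpublished manuscript*

**Keywords:** contact problem; Coulomb's friction; Painlevé paradox; redundant constraints; complementarity problem; force network; isoperimetric inequality

## Abstract

The friction bound of Blumentals, Brogliato and Bertails-Descoubes, which excludes Painlevé's paradox at sliding contacts, depends on the state and vanishes when the contacts are redundant. We determine the best state-independent bound for $N\ge3$ free rigid discs or spheres of equal mass, with arbitrary radii and with centres of mass at their centres. If the contacts are unilateral and sliding, and all friction coefficients are below $\tan(\pi/N)$, the contact problem is solvable for every load and every contact graph. The solution is unique if the graph has no cycle. For any common coefficient $\mu\ge\tan(\pi/N)$, a loaded zigzag chain of identical balls has no solution. For equal masses on a fixed plane the solvability threshold is $\tan(\pi/2N)$. For free balls of arbitrary masses it is determined within a factor 12. The main tool is a sharp isoperimetric inequality for compressive force networks in space.

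## 1 Introduction

We study assemblies of rigid balls that slide on one another with Coulomb's friction. At a given state, the *contact problem* asks for accelerations and contact forces compatible with the dynamics and the contact laws. It may have no solution, which is Painlevé's paradox. For a uniform rod sliding on a plane, the paradox is absent from every state exactly when the friction coefficient is below $4/3$ [7]. A single contact between two balls never produces it, because the normal force passes through the centres of mass. What takes the place of $4/3$ for $N$ balls and any number of contacts?

For general systems with several sliding contacts, solvability at small friction goes back to Lötstedt [11] and to Pang and Trinkle [13]. Blumentals, Brogliato and Bertails-Descoubes [1, Propositions 10 and 13] prove existence and uniqueness, for independent bilateral or unilateral contacts, under the explicit condition

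$$\mu_{\max}<\sigma_{\min}(A_n)/\sigma_{\max}(A_t). \tag{1}$$

Here $A_n$ and $A_t$ are the normal/normal and normal/tangential coupling matrices at the current state. They show on examples that (1) may be conservative. It gives nothing for redundant contacts, which are common in clusters of balls. Redundant contacts that all stick are analysed in [4]. Paradoxes with several contacts are reviewed in [6, 18], and a paradox at small friction caused by a large mass ratio is given in [10]. Indeterminacy in arrays of rigid discs is studied numerically in [14]. We know of no earlier sharp bound, independent of the state, for an arbitrary number of bodies and an arbitrary contact graph.

Our goal is to find such a bound. For $N\ge3$ free balls of equal mass with unilateral sliding contacts, the problem is solvable in all states and for all loads if and only if the common friction angle is smaller than $\pi/N$ (Propositions 3 and 4). At $\mu=0.3$, for instance, ten such balls always admit a solution and eleven need not.

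This shows how far (1) can be improved on these systems. Its right-hand side can be zero on clusters and of order $N^{-2}$ on chains. For solvability it can always be replaced by $\tan(\pi/N)$, and on chains uniqueness is retained as well. No larger state-independent value is possible, and on the extremal chain (1) is itself exact.

The proof bounds the effect of friction by the areas of the force polygons of the balls. In the plane, such polygons form Maxwell's reciprocal figure [12]. Their total area is used in granular statistics [17], and it is controlled by Serre's inequalities for divergence-free positive tensors [15, 16]. In space there is no reciprocal tiling by polygons, and we need the exact constant. We obtain it from a discrete version of the Alexandrov–Bakelman–Pucci argument of Cabré [5] and Brendle [2]. A discrete argument of this kind on lattices is due to Hamamuki [8]. The use of a rotation-invariant measure with bounded marginals comes from [2, 3].

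### 1.1 Dynamics of balls with sliding contacts

A *ball* is a rigid disc in $\mathbb R^2$ or a rigid sphere in $\mathbb R^3$, and we regard $\mathbb R^2$ as a plane of $\mathbb R^3$. Ball $i$ has radius $r_i>0$, mass $m_i>0$ and positive definite rotational inertia. Its centre of mass is its centre $x_i$. The balls do not overlap. They are *free*, meaning that there is no wall, except where a fixed plane is mentioned.

The *contact graph* $G$ has an edge $ij$, also written $j\sim i$, when balls $i$ and $j$ touch with zero normal relative velocity. Each edge is declared unilateral or bilateral. Put

$$h_{ij}=|x_i-x_j|-r_i-r_j,\qquad n_{ij}=\frac{x_i-x_j}{|x_i-x_j|}.$$

All contacts slide, and $t_{ij}=-t_{ji}\perp n_{ij}$ is the unit vector along which ball $i$ slides on ball $j$. Given the state and the applied forces $F_i$, the contact problem is to find $\ddot x_i$ and $\lambda_{ij}=\lambda_{ji}$ such that

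$$\begin{cases}
m_i\ddot x_i=F_i+\sum_{j\sim i}(\lambda_{ij}n_{ij}+\tau_{ij}), & \text{(2a)}\\
\tau_{ij}=-\mu_{ij}|\lambda_{ij}|\,t_{ij}, & \text{(2b)}\\
0\le\lambda_{ij}\perp\ddot h_{ij}\ge0\quad\text{at unilateral contacts}, & \text{(2c)}\\
\ddot h_{ij}=0\quad\text{at bilateral contacts}, & \text{(2d)}
\end{cases}$$

where $\mu_{ij}=\mu_{ji}\ge0$ and

$$\ddot h_{ij}=n_{ij}\cdot(\ddot x_i-\ddot x_j)+\gamma_{ij},\qquad \gamma_{ij}=\frac{|\dot x_i-\dot x_j|^2}{r_i+r_j}\ge0.$$

The angular accelerations do not enter (2). They follow from Euler's equations once $\lambda$ is known. Eliminating $\ddot x_i$ gives

$$\ddot h=H(\lambda):=A_n\lambda-A_t[\mu]\,|\lambda|+w. \tag{3}$$

Here $[\mu]=\operatorname{diag}(\mu_{ij})$, the absolute value is componentwise, and $w=H(0)$. The matrices $A_n$ and $A_t$ are those of (1).

**Organization:** Section 2 involves only the normal forces and proves the isoperimetric inequality. Section 3 adds friction, proves solvability and constructs the systems that attain the bounds. Section 4 collects the thresholds. Two classical theorems are recalled in Appendix A.

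### 1.2 Further notations

The normal forces and their resultants are

$$p_{ij}=\lambda_{ij}n_{ij},\qquad f_i=\sum_{j\sim i}p_{ij}.$$

One has $\sum_if_i=0$, and for any vectors $z_i$,

$$\sum_{\text{edges }ij}\lambda_{ij}\,n_{ij}\cdot(z_i-z_j)=\sum_if_i\cdot z_i. \tag{4}$$

We write $\|f\|^2=\sum_i|f_i|^2/m_i$, and likewise $\|F\|$. A *bridge* is an edge that lies on no cycle. Let

$$\mu_{\max}=\max\mu_{ij},\qquad M=\sum_im_i,\qquad M'=M-\max_im_i,\qquad W=\sum_i\frac1{m_i}.$$

For $N\ge3$, define positive numbers $\mu_0$, $\mu_1$ and $\mu_c$ by

$$\sum_{i=1}^N\arctan\frac{\mu_0\,m_i}{m_{\min}}=\pi,\qquad \mu_1=\frac1{2\sqrt{M'W}},\qquad \mu_c=\max(\mu_0,\mu_1). \tag{5}$$

The sum increases with $\mu_0$ from $0$ to $N\pi/2$, so $\mu_0$ is well defined. For equal masses, $\mu_c=\mu_0=\tan(\pi/N)$.

## 2 Networks of normal forces

### 2.1 Compressive networks

**Definition 1** *A compressive network is a finite graph with node positions $x_i\in\mathbb R^3$ and edge weights $\lambda_{ij}\ge0$, such that adjacent nodes have distinct positions.*

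Edges may cross, and non-adjacent nodes may coincide. The vectors $n_{ij}$, $p_{ij}$ and $f_i$ are defined as above.

**Lemma 1** *In a compressive network, $\sum_{j\sim i}|p_{ij}|\le\sum_k|f_k|$ for every node $i$.*

**Proof:** Put $z_k=(x_k-x_i)/|x_k-x_i|$ if $x_k\ne x_i$, and $z_k=0$ otherwise. Then $z_k$ is a subgradient at $x_k$ of the convex function $x\mapsto|x-x_i|$. Hence $n_{kl}\cdot(z_k-z_l)\ge0$ on every edge. This quantity equals 1 on the edges that contain $i$. Apply (4) and $|z_k|\le1$. ■

### 2.2 An isoperimetric inequality for force polygons

A *polygon* is a list $(y_1,\dots,y_k)$ of vectors of $\mathbb R^3$ with zero sum. Its *fan area* is

$$a(y_1,\dots,y_k)=\frac12\sum_{l=2}^k\bigl|(y_1+\dots+y_{l-1})\times y_l\bigr|.$$

For the successive sides of a planar convex polygon, this is the usual area.

Let $\xi$ be a random vector with density $\pi^{-2}(1-|\xi|^2)^{-1/2}$ on the open unit ball of $\mathbb R^3$. The integral of this density along any chord is $1/\pi$. So the orthogonal projection of $\xi$ on any plane through the origin is uniformly distributed on the unit disc of that plane.

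**Lemma 2** *Let $(y_1,\dots,y_k)$, $k\ge1$, be a polygon of fan area $a$. Let $\kappa\ge0$, and let $b_1,\dots,b_k$ be reals with sum $\kappa a$. Then*

$$\mathbb P(\xi\cdot y_l<b_l\ \text{ for all }l)\le\frac{\kappa^2a}{4\pi}.$$

**Proof:** We use induction on $k$. If $k\le2$ then $a=0$. Adding the inequalities gives $0<0$, so the event is empty.

Let $k\ge3$. Then $a=a'+a''$, where $a'=\frac12|y_1\times y_2|$ and $a''=a(y_1+y_2,y_3,\dots,y_k)$. Put $s_l=b_l-\xi\cdot y_l$. The event is contained in the union of

$$B'=\{s_1>0,\ s_2>0,\ s_1+s_2\le\kappa a'\}$$

and

$$B''=\{\xi\cdot(y_1+y_2)<b_1+b_2-\kappa a',\quad \xi\cdot y_l<b_l\ \text{ for } l\ge3\}.$$

The right-hand sides in $B''$ add up to $\kappa a''$, so $\mathbb P(B'')\le\kappa^2a''/4\pi$ by induction.

If $\kappa a'=0$, then $B'$ is empty. Otherwise $B'$ depends only on the projection of $\xi$ on the plane spanned by $y_1$ and $y_2$. On that plane the map $\xi\mapsto(s_1,s_2)$ multiplies areas by $2a'$. The projection therefore lies in a triangle of area $\frac12(\kappa a')^2/(2a')=\kappa^2a'/4$. Hence $\mathbb P(B')\le\kappa^2a'/4\pi$. ■

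**Proposition 1** *In a compressive network, write each $f_i$ as the sum of a finite, possibly empty, family of non-zero vectors $g_{i\nu}$. At node $i$, form a polygon by listing in any order the $g_{i\nu}$ and the non-zero vectors $-p_{ij}$. Let $a_i$ be its fan area. Then*

$$4\pi\sum_ia_i\le L^2,\qquad\text{where } L=\sum_{i,\nu}|g_{i\nu}|. \tag{6}$$

**Proof:** Delete the edges of zero weight. The left-hand side of (6) is additive over connected components and the right-hand side is superadditive. We may thus assume that the graph is connected and that $S=\sum_ia_i>0$. Every polygon is then non-empty.

Put $\kappa=L/S$ and $c_{ij}=\lambda_{ij}/|x_i-x_j|>0$, so that $-p_{ij}=c_{ij}(x_j-x_i)$. The range of the Laplacian of a connected graph with positive weights consists of the vectors with zero sum. Since $\kappa S=L$, there are reals $\psi_i$ such that

$$\sum_{j\sim i}c_{ij}(\psi_j-\psi_i)+\sum_\nu|g_{i\nu}|=\kappa a_i\qquad\text{for all }i. \tag{7}$$

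Let $C_i$ be the event that

$$\xi\cdot(-p_{ij})<c_{ij}(\psi_j-\psi_i)\ \text{ for all }j\sim i,\qquad \xi\cdot g_{i\nu}<|g_{i\nu}|\ \text{ for all }\nu.$$

By (7) and Lemma 2, $\mathbb P(C_i)\le\kappa^2a_i/4\pi$.

Almost surely $|\xi|<1$, and the function $k\mapsto\psi_k-\xi\cdot x_k$ takes different values at the two ends of every edge. In that case $C_i$ occurs at any node $i$ where this function is minimal. Consequently

$$1\le\sum_i\mathbb P(C_i)\le\frac{\kappa^2S}{4\pi}=\frac{L^2}{4\pi S}.\qquad ■$$

### 2.3 Networks with N nodes

Inequality (6) does not involve the number of nodes. We bring it in by attaching a circular segment to each resultant, as in Steiner's classical treatment of polygons with given sides.

**Proposition 2** *Consider a compressive network with $N$ nodes. Let $\alpha_1,\dots,\alpha_N\in(0,\pi/2)$ have sum $\pi$. Then*

$$\sum_i\sum_{j\sim i}|p_{ij}\times f_i|\le\sum_i\cot\alpha_i\;|f_i|^2. \tag{8}$$

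**Proof:** The proof has three steps.

*Step 1: an enlarged network.* For each $i$ with $f_i\ne0$, add a node $i'$ at $x_i+f_i$ and an edge $ii'$ of weight $|f_i|$. In the new network the resultant is zero at every old node, where we take an empty family $g_{i\nu}$. The resultant at $i'$ is $f_i$.

Take a circular arc with chord $f_i$ and central angle $2\alpha_i$. Its radius is $R_i=|f_i|/(2\sin\alpha_i)$. Inscribe in it a broken line with $q$ equal sides $g_{i'1},\dots,g_{i'q}$, whose sum is $f_i$. Its length is at most $2R_i\alpha_i$. As $q\to\infty$, the fan area of $(g_{i'1},\dots,g_{i'q},-f_i)$ tends to the area $R_i^2(\alpha_i-\sin\alpha_i\cos\alpha_i)$ of the circular segment. When $f_i=0$, put $R_i=0$.

*Step 2: the polygons at the old nodes.* Fix $i$ with $f_i\neq0$, and call $p_1,\dots,p_k$ its original non-zero normal forces. Since $f_i=p_1+\dots+p_k$,

$$|p_l\times f_i|\le|p_l\times(p_1+\dots+p_{l-1})|+|p_l\times(p_{l+1}+\dots+p_k)|.$$

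Summing over $l$ gives

$$\sum_l|p_l\times f_i|\le2a(-p_1,\dots,-p_k,f_i)+2a(-p_k,\dots,-p_1,f_i).$$

Of these two orders, choose the one with the larger fan area $a_i$. Then

$$\sum_{j\sim i}|p_{ij}\times f_i|\le4a_i. \tag{9}$$

If $f_i=0$, (9) holds for any order.

*Step 3: conclusion.* Apply Proposition 1 to the enlarged network and let $q\to\infty$. With the Cauchy–Schwarz inequality and $\sum_i\alpha_i=\pi$, this gives

$$\sum_ia_i+\sum_iR_i^2(\alpha_i-\sin\alpha_i\cos\alpha_i)\le\frac1\pi\Bigl(\sum_iR_i\alpha_i\Bigr)^2\le\sum_iR_i^2\alpha_i.$$

Hence $4\sum_ia_i\le\sum_i4R_i^2\sin\alpha_i\cos\alpha_i=\sum_i\cot\alpha_i\,|f_i|^2$. Combine this with (9). ■

**Corollary 1** *Lemma 1 and Proposition 2 remain true if negative weights are allowed on bridges.*

**Proof:** Let $ij$ be a bridge with $\lambda_{ij}<0$. Translate by $2(x_i-x_j)$ the component that contains $j$ when $ij$ is removed. This reverses $n_{ij}$ and preserves the direction of every other edge. Replacing $\lambda_{ij}$ by $-\lambda_{ij}$ then restores all the vectors $p_{kl}$ and $f_k$. Repeating the operation yields a compressive network. ■

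**Example: the regular ring** Put unit weights on the sides of a regular $N$-gon. Then $|f_i|=2\sin(\pi/N)$ and $\sum_j|p_{ij}\times f_i|=2\sin(2\pi/N)$. So (8) is an equality for $\alpha_i=\pi/N$.

## 3 Assemblies with sliding Coulomb's friction

### 3.1 Solvability below the bound

**Lemma 3** *Let $N\ge3$, and let $\lambda$ be non-negative except possibly on bridges of $G$. Let the vectors $\tau_{ij}\perp n_{ij}$ satisfy $|\tau_{ij}|\le\mu_{\max}|\lambda_{ij}|$. Then*

$$\Bigl|\sum_i\frac1{m_i}f_i\cdot\sum_{j\sim i}\tau_{ij}\Bigr|\le\frac{\mu_{\max}}{\mu_c}\|f\|^2, \tag{10}$$

$$\sum_{j\sim i}|\lambda_{ij}|\le\sqrt M\,\|f\|\qquad\text{for all } i. \tag{11}$$

**Proof:** By Corollary 1 we may use Lemma 1 and Proposition 2. Inequality (11) follows from Lemma 1 and the Cauchy–Schwarz inequality.

Since $\tau_{ij}\perp n_{ij}$, one has $|f_i\cdot\tau_{ij}|\le\mu_{\max}|p_{ij}\times f_i|$. It therefore suffices to bound

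$$T=\sum_i\frac1{m_i}\sum_{j\sim i}|p_{ij}\times f_i|$$

by both $\|f\|^2/\mu_0$ and $\|f\|^2/\mu_1$. Proposition 2 with $\tan\alpha_i=\mu_0m_i/m_{\min}$ gives

$$T\le\frac1{m_{\min}}\sum_i\cot\alpha_i\,|f_i|^2=\frac{\|f\|^2}{\mu_0}.$$

Let $k_0$ be a heaviest ball. From $\sum_kf_k=0$ we get $\sum_k|f_k|\le2\sum_{k\ne k_0}|f_k|\le2\sqrt{M'}\,\|f\|$. Lemma 1 then gives

$$T\le\Bigl(\sum_i\frac{|f_i|}{m_i}\Bigr)\sum_k|f_k|\le2\sqrt{M'W}\,\|f\|^2=\frac{\|f\|^2}{\mu_1}.\qquad ■$$

**Proposition 3 (Free balls)** *Consider $N\ge3$ free balls in any state in which all contacts slide. Suppose that $\mu_{\max}<\mu_c$. For equal masses this reads*

$$\mu_{\max}<\tan(\pi/N).$$

- *(i) If no bilateral contact lies on a cycle of $G$, and in particular if all contacts are unilateral, then (2) has a solution for every load $F$. The contacts may be redundant.*
- *(ii) If all contacts are unilateral, every solution satisfies the following bound, which is independent of the positions and velocities:*
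$$\sum_{j\sim i}\lambda_{ij}\le\frac{\sqrt M\,\|F\|}{1-\mu_{\max}/\mu_c}\qquad\text{for all }i.$$
- *(iii) If $G$ has no cycle, the solution is unique, whichever contacts are bilateral.*

**Proof:** Put $\delta=1-\mu_{\max}/\mu_c>0$. Let $K$ be the cone of vectors $\lambda$ that are non-negative at the unilateral contacts. Problem (2) is equivalent to the variational inequality

$$\lambda\in K,\qquad H(\lambda)\cdot(\lambda'-\lambda)\ge0\quad\text{for all }\lambda'\in K. \tag{12}$$

(i) For $\lambda\in K$, identity (4) and inequality (10) give

$$\lambda\cdot H(\lambda)=\sum_if_i\cdot\ddot x_i+\lambda\cdot\gamma\ \ge\ \delta\|f\|^2-\|F\|\,\|f\|+\lambda\cdot\gamma. \tag{13}$$

By (11), $\|f\|\ge\|\lambda\|_\infty/\sqrt M$. So there is $R>0$ such that $\lambda\cdot H(\lambda)>0$ whenever $\lambda\in K$ and $\|\lambda\|_\infty=R$.

Theorem 1 of Appendix A provides a solution $\lambda$ of (12) with $K$ replaced by $K\cap\{\|\lambda\|_\infty\le R\}$. Taking $\lambda'=0$ gives $\lambda\cdot H(\lambda)\le0$, hence $\|\lambda\|_\infty<R$. For any $\lambda'\in K$, the point $\lambda+s(\lambda'-\lambda)$ is therefore admissible when $s>0$ is small. This proves (12).

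(ii) A solution satisfies $\lambda\cdot H(\lambda)=0$, and here $\lambda\cdot\gamma\ge0$. Thus (13) gives $\|f\|\le\|F\|/\delta$. Now use (11).

(iii) Let $\lambda$ and $\lambda'$ be two solutions, with tangential forces $\tau,\tau'$ and resultants $f,f'$. By (2b), $|\tau_{ij}-\tau'_{ij}|\le\mu_{\max}|\lambda_{ij}-\lambda'_{ij}|$. Every edge is a bridge, so Lemma 3 applies to $\lambda-\lambda'$ and $\tau-\tau'$. Together with (12) it gives

$$0\ge(\lambda-\lambda')\cdot\bigl(H(\lambda)-H(\lambda')\bigr)\ge\delta\|f-f'\|^2.$$

Then (11) yields $\lambda=\lambda'$, and the accelerations coincide. ■

For unilateral contacts, Lemma 3 says that $A_n-A_t[\mu]$ is strictly copositive when $\mu_{\max}<\mu_c$. Copositivity is also used in [1, Corollary 2], where it comes from a sign assumption on the entries of the friction term.

**Remark 1** Items (i) and (ii) also hold when some contacts have zero sliding velocity and obey Coulomb's law at the acceleration level [13], with the same bound on all coefficients. At such a contact, $t_{ij}$ is an unknown tangent vector of length at most 1. It must maximize the scalar product with the relative tangential acceleration $\eta_{ij}$, which is continuous in $(\lambda,t)$. Apply Theorem 1 to the map $(H,-\eta)$, on the product of the truncated cone with these sets of tangent vectors. Estimate (13) holds uniformly in $t$, so the rest of the proof is unchanged.

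**Corollary 2 (Balls on a plane)** *Let $N\ge2$ balls of equal mass lie on one side of a fixed plane (a fixed line for discs). Suppose that all contacts, including those with the plane, are unilateral and sliding, with coefficients smaller than $\tan(\pi/2N)$. Then the contact problem has a solution for every load.*

**Proof:** Include the normal reaction of the plane among the $p_{ij}$ and in $f_i$. Add the mirror image of the network in the plane. Join each ball that touches the plane to its image, by an edge whose weight is that reaction. This is a compressive network with $2N$ nodes, whose resultants are the $f_i$ and their mirror images.

Apply Proposition 2 with all angles equal to $\pi/2N$, and divide by two. This gives (10) with $\tan(\pi/2N)$ in place of $\mu_c$. Lemma 1 gives (11) with an extra factor 2. The proof of Proposition 3 (i) now applies, with $\gamma=0$ at the contacts with the plane. ■

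### 3.2 Chains with no solution

The following systems are planar. They may be read as discs, or as spheres with coplanar centres.

Let $u(\beta)=(\cos\beta,\sin\beta)$. Choose $\phi\in(0,\pi/2)$ and signs $\varepsilon_1,\dots,\varepsilon_{N-1}$. Place $N$ balls of radius $1/2$ so that

$$x_{k+1}-x_k=u_k:=u(\varepsilon_k\phi/2).$$

Non-consecutive centres are at distance at least $2\cos(\phi/2)>1$, so $G$ is a path. Contact $k$ joins balls $k$ and $k+1$. An inner ball $k$ is a *kink* if $\varepsilon_{k-1}\ne\varepsilon_k$.

The centres are at rest. The angular velocities are defined by $\omega_1=0$ and $\omega_k+\omega_{k+1}=-\varepsilon_k$. Let $u_k^\perp$ be $u_k$ rotated by $\pi/2$. Ball $k+1$ slides on ball $k$ with velocity

$$-\tfrac12(\omega_k+\omega_{k+1})\,u_k^\perp=\tfrac12\varepsilon_ku_k^\perp\ne0.$$

With a common coefficient $\mu$, ball $k$ thus exerts the force $\lambda_ku_k-\mu|\lambda_k|\varepsilon_ku_k^\perp$ on ball $k+1$. If $\varepsilon_l\ne\varepsilon_k$, then $u_l\cdot u_k=\cos\phi$ and $u_l\cdot(-\varepsilon_ku_k^\perp)=\sin\phi$.

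It follows that $A_n$ and $A_t$ in (3) are symmetric and tridiagonal. Their diagonal entries are $(A_n)_{kk}=1/m_k+1/m_{k+1}$ and $(A_t)_{kk}=0$. Their off-diagonal entries are

$$\bigl((A_n)_{k-1,k},\,(A_t)_{k-1,k}\bigr)=\begin{cases}(-\cos\phi,\ \sin\phi)/m_k&\text{if ball }k\text{ is a kink},\\(-1,\ 0)/m_k&\text{otherwise.}\end{cases}$$

Put $A=A_n-\tan\phi\,A_t$. With the convention $s_0=s_N=0$,

$$s^TAs=\sum_{k=1}^N\frac{s_{k-1}^2+s_k^2-2\rho_ks_{k-1}s_k}{m_k}, \tag{14}$$

where $\rho_k=1/\cos\phi$ at kinks and $\rho_k=1$ elsewhere.

**Lemma 4** *Suppose that $s^TAs\le0$ for some $s\ne0$. Suppose that the load gives $w\le0$ and $w\ne0$, as is the case for the single force $F_1=u_1$. Then (2) has no solution for any $\mu\ge\tan\phi$, whichever contacts are bilateral.*

**Proof:** For every $z$, with $z_N=0$, one has $z^TA_nz\ge\sum_{k=2}^N(|z_{k-1}|-|z_k|)^2/m_k$. So $A_n$ is positive definite. By continuity, the smallest eigenvalue of $A_n-\mu'A_t$ is zero for some $\mu'\in(0,\tan\phi]$. By Theorem 2 of Appendix A, there is $y$ with positive entries such that $A_ny=\mu'A_ty$. Since $A_ty\ge0$, every real vector $\lambda$ satisfies

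$$y\cdot H(\lambda)=(A_ty)\cdot(\mu'\lambda-\mu|\lambda|)+y\cdot w<0.$$

But (2c) and (2d) both require $H(\lambda)\ge0$. ■

**Proposition 4 (Sharpness)** *In each of the following cases there are a chain of balls of equal radii, a sliding state and a load for which the contact problem with common coefficient $\mu$ has no solution, whichever contacts are bilateral.*

- *(i) There are $N\ge3$ free balls, at least $N-2$ of them have mass $m_{\min}$, and $\mu\ge\mu_0$. This includes identical balls with $\mu\ge\tan(\pi/N)$.*
- *(ii) There are $N\ge2$ identical balls on a fixed plane, and $\mu\ge\tan(\pi/2N)$. The load is gravity normal to the plane.*
- *(iii) There are $N\ge3$ free balls of any given masses, and $\mu\ge12\mu_1$.*

**Proof:** (i) Normalize $m_{\min}=1$. Put $N-2$ balls of mass 1 in the inner positions and make them all kinks. Take $\phi=\arctan\mu_0$, $\alpha_1=\arctan(\mu_0m_1)$ and $\alpha_N=\arctan(\mu_0m_N)$. By (5), $\alpha_1+(N-2)\phi+\alpha_N=\pi$. For $1\le k\le N-1$ put

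$$s_k=\sin\bigl(\alpha_1+(k-1)\phi\bigr)=\sin\bigl(\alpha_N+(N-1-k)\phi\bigr)>0.$$

For $1<k<N-1$ we have $(As)_k=2s_k-(s_{k-1}+s_{k+1})/\cos\phi=0$. Moreover

$$(As)_1=\Bigl(1+\frac1{m_1}\Bigr)\sin\alpha_1-\frac{\sin(\alpha_1+\phi)}{\cos\phi}=\frac{\sin\alpha_1}{m_1}-\cos\alpha_1\tan\phi=0.$$

In the same way $(As)_{N-1}=0$. So $As=0$ and Lemma 4 applies.

(ii) Take a chain of $N+1$ balls of unit mass with $\phi=\pi/2N$, all inner balls being kinks. Replace ball 1, which is at rest, by the fixed plane tangent to ball 2 at the first contact. No other ball touches this plane, because $u_k\cdot u_1>0$ for all $k$.

The matrices are those above with $1/m_1$ replaced by 0, and the proof of Lemma 4 is unchanged. The computation in (i), with end angles $\pi/2$ and $\phi$, gives $As=0$. Gravity in the direction $-u_1$ gives $w_1<0$ and $w_k=0$ for $k>1$.

(iii) Rank the balls by decreasing mass. Call the first $\ell=\lceil N/2\rceil$ *heavy* and the others *light*. Put the heavy balls of odd rank at the left end of the chain, and those of even rank at the right end. Let $M_L$ and $M_R$ be the masses of these two groups. Put the light balls in the middle and make them the only kinks. Let $W_0$ be the sum of their inverse masses.

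Each heavy ball of odd rank, other than the first, weighs no more than its predecessor in the ranking. Hence

$$M_L\ge M_R\ge\frac{\ell-1}{2(N-1)}M',\qquad W_0\ge\frac{N-\ell}{N}W.$$

For odd $N$ the two fractions are at least $1/4$ and $1/3$. For even $N$ they are at least $1/6$ and $1/2$. So $M_RW_0\ge M'W/12$. Also $M_RW_0\ge1$, since no light ball outweighs a heavy one.

Put $\theta=1/(M_RW_0)\le1$ and define $\phi$ by $1/\cos\phi=1+\theta$. Then

$$\tan^2\phi=2\theta+\theta^2\le3\theta\le\frac{36}{M'W}=(12\mu_1)^2.$$

Let $s_k-s_{k-1}$ equal $m_k/M_L$ on the left group, $0$ on the light balls, and $-m_k/M_R$ on the right group. This is compatible with $s_0=s_N=0$, and $s_{k-1}=s_k=1$ at each kink. By (14),

$$s^TAs=\frac1{M_L}+\frac1{M_R}-2\theta W_0\le0.$$

Lemma 4 concludes the proof. ■

### 3.3 Examples

All masses equal 1 in this section. The first three examples compare (1) with Proposition 3. The last one shows that the assumptions on cycles cannot be dropped.

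**The zigzag chain** Take the chain of Proposition 4 (i), with $\phi=\pi/N$. Let $J$ be the adjacency matrix of a path with $N-1$ nodes. Its extreme eigenvalues are $\pm2\cos\phi$. Since $A_n=2I-\cos\phi\,J$ and $A_t=\sin\phi\,J$,

$$\frac{\sigma_{\min}(A_n)}{\sigma_{\max}(A_t)}=\frac{2\sin^2\phi}{2\sin\phi\cos\phi}=\tan\frac\pi N.$$

So for every number of contacts from two onwards, existence can fail exactly at the bound (1).

**A chain with one right angle** Let balls $2,\dots,N$ be aligned, and let ball 1 touch ball 2 in a perpendicular direction. The radii are equal and all sliding is in the plane. Then $A_n$ is the direct sum of the scalar 2 and the matrix $\operatorname{tridiag}(-1,2,-1)$ of order $N-2$. The only non-zero entries of $A_t$ are $\pm1$, in positions $(1,2)$ and $(2,1)$. The bound (1) equals

$$4\sin^2\frac{\pi}{2(N-1)}\sim\frac{\pi^2}{N^2}.$$

Proposition 3 gives existence and uniqueness on a range that is longer by a factor asymptotic to $N/\pi$.

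**A hexagonal cluster** Six identical discs around a seventh have 12 contacts, while $\operatorname{rank}A_n\le2\cdot7-3=11$. The bound (1) is zero. For unilateral contacts, Proposition 3 gives solvability when $\mu_{\max}<\tan(\pi/7)\approx0.48$.

**A small disc between two rollers** Let $\mu>0$ be arbitrary and $\phi=\arctan\mu$. Discs 1 and 2 have radius 1 and centres $(-1,0)$ and $(1,0)$. Disc 3 has centre $(0,\mu)$ and radius $\sqrt{1+\mu^2}-1$, so that $G$ is a triangle. The centres are at rest and $(\omega_1,\omega_2,\omega_3)=(-1,2,0)$, so all contacts slide. Take $\mu_{12}=0$ and $\mu_{13}=\mu_{23}=\mu$, with contacts 13 and 23 unilateral.

The force on disc 3 from disc 1 (upper sign) or disc 2 (lower sign), with multiplier $\lambda\ge0$, is

$$\lambda(\pm\cos\phi,\sin\phi)+\mu\lambda(\pm\sin\phi,-\cos\phi)=(\pm\lambda/\cos\phi,\,0).$$

All contact forces are therefore horizontal.

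- Let contact 12 be unilateral, with $F_1=-F_2=(1,0)$ and $F_3=0$. For each $s\in[0,1]$, the multipliers $\lambda_{13}=\lambda_{23}=s\cos\phi$ and $\lambda_{12}=1-s$ give $\ddot x_i=0$ and solve (2). The friction torque on disc 1 has magnitude $s\sin\phi$, so the angular accelerations are not unique either.
- Let contact 12 be bilateral, with $F_3=(0,-1)$ and $F_1=F_2=0$. Then $\ddot h_{13}+\ddot h_{23}=\cos\phi\,\ddot h_{12}-2\sin\phi$. This is negative when $\ddot h_{12}=0$, so there is no solution.

Thus, when unequal radii are allowed, a single cycle can destroy uniqueness at arbitrarily small friction. A single frictionless bilateral contact on that cycle can destroy existence.

## 4 Recapitulation

Fix the masses. Let $\mu^*$ be the largest number such that the unilateral sliding contact problem is solvable whenever $\mu_{\max}<\mu^*$, for all radii, states and loads. Propositions 3 and 4 and Corollary 2 give the following values, for discs and for spheres.

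| System | Threshold $\mu^*$ |
|---|---|
| $N\ge3$ free balls of equal mass | $\tan(\pi/N)$ |
| $N\ge2$ balls of equal mass on a fixed plane | $\tan(\pi/2N)$ |
| $N\ge3$ free balls, at least $N-2$ of minimal mass | $\mu_0$, defined in (5) |
| $N\ge3$ free balls of arbitrary masses | between $\dfrac1{2\sqrt{M'W}}$ and $\dfrac6{\sqrt{M'W}}$ |

In the first three rows, no contact graph loses solvability before a planar chain does. In the rows for free balls, the same entries give the threshold for existence and uniqueness over all contact graphs without cycles, with any mixture of bilateral and unilateral contacts.

The exact threshold for general masses remains open. We have not treated containers with several walls, nor the existence of trajectories.

## A Two classical theorems

**Theorem 1 (Hartman–Stampacchia [9])** *Let $C\subset\mathbb R^n$ be non-empty, compact and convex, and let $\Phi:C\to\mathbb R^n$ be continuous. Then there is $z\in C$ such that $\Phi(z)\cdot(z'-z)\ge0$ for all $z'\in C$.*

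**Theorem 2** *Let $B$ be a symmetric tridiagonal matrix whose entries next to the diagonal are negative. Then its smallest eigenvalue has an eigenvector with positive entries.*

Theorem 2 is the Perron–Frobenius theorem for the irreducible non-negative matrix $cI-B$, with $c$ large.

## References

[1] A. Blumentals, B. Brogliato and F. Bertails-Descoubes. The contact problem in Lagrangian systems subject to bilateral and unilateral constraints, with or without sliding Coulomb's friction: a tutorial. *Multibody System Dynamics*, 38:43–76, 2016. Statement numbers refer to hal-01096394v1, 2014.

[2] S. Brendle. The isoperimetric inequality for a minimal submanifold in Euclidean space. *Journal of the American Mathematical Society*, 34:595–603, 2021.

[3] S. Brendle and M. Eichmair. Proof of the Michael–Simon–Sobolev inequality using optimal transport. *Journal für die reine und angewandte Mathematik*, 804:1–10, 2023.

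[4] B. Brogliato, J. Kövecses and V. Acary. The contact problem in Lagrangian systems with redundant frictional bilateral and unilateral constraints and singular mass matrix. The all-sticking contacts problem. *Multibody System Dynamics*, 48:151–192, 2020.

[5] X. Cabré. Elliptic PDE's in probability and geometry: symmetry and regularity of solutions. *Discrete and Continuous Dynamical Systems*, 20:425–457, 2008.

[6] A.R. Champneys and P.L. Várkonyi. The Painlevé paradox in contact mechanics. *IMA Journal of Applied Mathematics*, 81:538–588, 2016.

[7] F. Génot and B. Brogliato. New results on Painlevé paradoxes. *European Journal of Mechanics A/Solids*, 18:653–677, 1999.

[8] N. Hamamuki. A discrete isoperimetric inequality on lattices. *Discrete and Computational Geometry*, 52:221–239, 2014.

[9] P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 115:271–310, 1966.

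[10] R.I. Leine, B. Brogliato and H. Nijmeijer. Periodic motion and bifurcations induced by the Painlevé paradox. *European Journal of Mechanics A/Solids*, 21:869–896, 2002.

[11] P. Lötstedt. Coulomb friction in two-dimensional rigid body systems. *Zeitschrift für Angewandte Mathematik und Mechanik*, 61:605–615, 1981.

[12] J.C. Maxwell. On reciprocal figures and diagrams of forces. *Philosophical Magazine*, 27:250–261, 1864.

[13] J.S. Pang and J.C. Trinkle. Complementarity formulations and existence of solutions of dynamic multi-rigid-body contact problems with Coulomb friction. *Mathematical Programming*, 73:199–226, 1996.

[14] F. Radjai, L. Brendel and S. Roux. Nonsmoothness, indeterminacy, and friction in two-dimensional arrays of rigid particles. *Physical Review E*, 54:861–873, 1996.

[15] D. Serre. Divergence-free positive symmetric tensors and fluid dynamics. *Annales de l'Institut Henri Poincaré C*, 35:1209–1234, 2018.

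[16] D. Serre. Hard spheres dynamics: weak vs strong collisions. *Archive for Rational Mechanics and Analysis*, 240:243–264, 2021.

[17] B.P. Tighe, A.R.T. van Eerd and T.J.H. Vlugt. Entropy maximization in the force network ensemble for granular solids. *Physical Review Letters*, 100:238001, 2008.

[18] P.L. Várkonyi. Dynamics of mechanical systems with multiple sliding contacts: new faces of Painlevé's paradox. arXiv:1602.04043, 2016.
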